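# Capacity Scaling for Convex Cost Submodular Flows by Sweeping a Chain of Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Iwata's theorem that an integral submodular flow minimizing a separable convex cost can be found in weakly polynomial time with an oracle for exchange capacities. The submodular function is neither rounded nor relaxed. A scaling phase repeatedly sorts the vertices by excess and pushes excess out of the initial segments of this order. Starting from an integral base, the algorithm makes $\mathrm{O}(n^2(n^2+m)\log U)$ oracle calls, where the graph has $n$ vertices and $m$ arcs, and $U$ bounds the integer capacities and the integer-valued submodular function.

## 1 Introduction

The submodular flows of Edmonds–Giles [4] generalize both network flows and polymatroid intersection. Iwata [8] proved that an integral submodular flow of minimum separable convex cost can be computed in polynomial time, given an oracle for exchange capacities. His algorithm extends the capacity scaling of Edmonds–Karp [5] and Minoux [12], and performs $\mathrm{O}((n^2+m)\log U)$ shortest path computations.

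The obstacle to scaling is that exchange capacities may be far smaller than the step size $\Delta$. Iwata rounds the submodular function and adds a multiple of $b(X)=|X|\cdot|V-X|$ to restore submodularity. He then needs separate procedures to compute the exchange arcs of the new function and to find a suitable base in each phase. Fleischer–Iwata–McCormick [6] instead maintain a second flow on a complete graph, which absorbs the small exchanges made during a modified Dijkstra search. This gives $\mathrm{O}(n^4\log U)$ oracle calls for linear costs. Iwata–Moriguchi–Murota [10] extend that method to M-convex costs by means of maximum submodular flow computations. Convex costs have also been treated by cycle canceling [9].

The purpose of this paper is to prove Iwata's theorem without a modified submodular function or a second flow. We use $b$ only to decide which vertex sets hold too much excess. Because $b$ is strictly submodular, these sets form a chain, and pushing at most $\Delta$ units out of one of them never creates another. It therefore suffices to sort the vertices and treat the sets of the chain one by one. Small exchanges do no harm, and no path is searched for within a scaling phase. Ordinary unit augmentations remove the little excess left after the last phase. The number of sweeps and augmentations is $\mathrm{O}((n^2+m)\log U)$, and each makes $\mathrm{O}(n^2)$ calls to the oracle for the original function.

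Several ingredients are borrowed. The function $b$ comes from [8], and the handling of convex arc costs from [12] (see also [1, Chap. 14]). Saturating exchange arcs as they leave a growing set is an idea of [6], and lexicographic rules for such arcs go back to Schönsleben [13]. Changing potentials and flows on a single cut is familiar from relaxation methods [2]. Iwata–Orlin [11] earlier dispensed with augmenting paths in submodular function minimization by exploiting gaps between the components of a base. The exchange lemma, the optimality criterion and the final augmentations are variants of standard material [7], and we include their proofs. What appears to be new is the sweep and its analysis in Lemma 5.

## 2 Convex Cost Submodular Flows and Exchange Capacities

Consider a directed graph $G=(V,A)$ with $n$ vertices, $m$ arcs and integer capacities $\underline c\le\overline c$. For $\varphi:A\to\mathbf Z$, let $\partial\varphi(v)$ be the outflow minus the inflow at $v$. Let $f:2^V\to\mathbf Z$ be submodular with $f(\emptyset)=f(V)=0$. A *base* is a member of

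$$\mathrm B(f)=\{x\in\mathbf R^V\mid x(V)=0,\ x(X)\le f(X)\text{ for all }X\subseteq V\}.$$

Given convex functions $\gamma_a:\mathbf R\to\mathbf R$ for $a\in A$, the problem is

$$\text{Minimize}\ \sum_{a\in A}\gamma_a(\varphi(a))\quad\text{subject to}\quad \underline c\le\varphi\le\overline c,\quad\partial\varphi\in\mathrm B(f),\quad\varphi\in\mathbf Z^A.\tag{1}$$

Let $U$ be the largest of the numbers $2$, $|\underline c(a)|$, $|\overline c(a)|$ and $f(X)$. We assume that each $\gamma_a$ can be evaluated at integers and that an integral base is at hand. Under the normalization of [8] the zero vector is a base. In general, the greedy algorithm [3] yields an integral base from $n$ values of $f$. We do not assume that (1) is feasible.

For a base $x$, the slack $s(X)=f(X)-x(X)$ is nonnegative and submodular. A set of zero slack is *tight*. The *exchange capacity* from $u$ to $v$ is

$$\kappa(u,v)=\min\{s(X)\mid v\in X,\ u\notin X\},$$

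with $\kappa(u,u)=+\infty$. It is the largest $\alpha$ for which $x+\alpha(\chi_v-\chi_u)$ is a base, where $\chi_v$ denotes a unit vector. The oracle returns this number. We shall call it only at integral bases, where the answer is an integer.

If $Y$ is tight, then $s(X\cap Y)+s(X\cup Y)\le s(X)$ for every $X$, and hence

$$s(X\cap Y)\le s(X),\qquad s(X\cup Y)\le s(X).\tag{2}$$

In particular, tight sets are closed under intersection and union. It follows that

$$W\text{ is tight if }\kappa(p,q)=0\text{ for all }p\notin W,\ q\in W.\tag{3}$$

Indeed, $W=\bigcup_{q\in W}\bigcap_{p\notin W}Y_{pq}$, where $Y_{pq}$ is a tight set that contains $q$ but not $p$.

**LEMMA 1.** *Let $u\ne v$ and $0<\alpha\le\kappa(u,v)$. If $\kappa(u,q)=0$ or $\kappa(p,v)=0$, then replacing $x$ by $x+\alpha(\chi_v-\chi_u)$ does not change $\kappa(p,q)$.*

*Proof.* If $\kappa(u,q)=0$, take a tight set $Y$ with $q\in Y$ and $u\notin Y$. Then $v\notin Y$, because $\kappa(u,v)>0$. The subsets of $Y$ thus keep their slacks. By (2), the minimum defining $\kappa(p,q)$ is attained at a subset of $Y$, both before and after the replacement.

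If $\kappa(p,v)=0$, take a tight set $Y$ with $v\in Y$ and $p\notin Y$. Then $u\in Y$, and the same argument applies to the supersets of $Y$. ∎

## 3 A Sweeping Algorithm

The algorithm works with a step size $\Delta\in\{1,2,4,\dots\}$. Its *state* consists of an integral base $x$, a potential $\pi:V\to\mathbf R$, and a flow $\varphi$ with each $\varphi(a)$ in the grid

$$I_\Delta(a)=\{\underline c(a)+i\Delta\mid i\in\mathbf Z\}\cap[\underline c(a),\overline c(a)].$$

The *excess* is $e=x-\partial\varphi$. Note that $e(V)=0$.

The auxiliary network on $V$ has two kinds of arcs.

- An arc $a=(u,v)$ of $G$ gives a *residual arc* $(u,v)$ if $\varphi(a)+\Delta\in I_\Delta(a)$, and a residual arc $(v,u)$ if $\varphi(a)-\Delta\in I_\Delta(a)$. Their lengths are $\{\gamma_a(\varphi(a)\pm\Delta)-\gamma_a(\varphi(a))\}/\Delta$, respectively.
- A pair $(u,v)$ with $u\ne v$ and $\kappa(u,v)>0$ is an *exchange arc* of length zero.

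The *reduced length* of an arc $(u,v)$ is its length plus $\pi(u)-\pi(v)$, and the arc is *admissible* if this is zero. The state is *consistent* if no reduced length is negative. For $a=(u,v)\in A$, put $\gamma^\pi_a(t)=\gamma_a(t)+(\pi(u)-\pi(v))\,t$. By convexity, consistency is equivalent to the following two conditions.

- **(a)** For each $a\in A$, the value $\varphi(a)$ minimizes $\gamma_a^\pi$ over $I_\Delta(a)$.
- **(b)** If $\pi(p)<\pi(q)$, then $\kappa(p,q)=0$.

We use two operations. To *lower* a set $S$ by $\lambda\ge0$ is to subtract $\lambda$ from $\pi$ on $S$. This preserves consistency if every arc leaving $S$ has reduced length at least $\lambda$.

To *push* along an admissible residual arc is to change the corresponding $\varphi(a)$ by $\pm\Delta$. To push along an admissible exchange arc $(u,v)$ is to add $\min\{\Delta,\kappa(u,v)\}(\chi_v-\chi_u)$ to $x$. Either way, a push along $(u,v)$ moves at most $\Delta$ units of excess from $u$ to $v$.

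**LEMMA 2.** *A push in a consistent state preserves consistency. If a push along an exchange arc $(u,v)$ changes $\kappa(p,q)$ for a pair with $\pi(p)\le\pi(q)$, then $u,v,p,q$ have the same potential, and $\kappa(u,q)$ and $\kappa(p,v)$ were positive before the push.*

*Proof.* A push along a residual arc replaces one minimizer in (a) by another. In the situation of the second assertion, Lemma 1 shows that $\kappa(u,q)$ and $\kappa(p,v)$ were positive. Then (b) gives $\pi(u)\ge\pi(q)\ge\pi(p)\ge\pi(v)=\pi(u)$. In particular, no capacity constrained by (b) changes. ∎

The next lemma gives the two ways in which the algorithm can stop.

**LEMMA 3.** *(i) If the state is consistent, $\Delta=1$ and $e=0$, then $\varphi$ is optimal for (1).*

*(ii) If no arc of the auxiliary network leaves $S$ and $e(S)>m(\Delta-1)$, then (1) is infeasible.*

*Proof.* Let $\psi$ be any feasible solution of (1).

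(i) By (b) and (3), every level set $\{v\mid\pi(v)\ge t\}$ is tight. Up to an additive constant, $\pi$ is a nonnegative combination of the characteristic vectors of these sets. Hence $\langle\pi,\partial\psi\rangle\le\langle\pi,x\rangle=\langle\pi,\partial\varphi\rangle$. Together with (a), this yields

$$\sum_a\gamma_a(\psi(a))=\sum_a\gamma^\pi_a(\psi(a))-\langle\pi,\partial\psi\rangle\ \ge\ \sum_a\gamma^\pi_a(\varphi(a))-\langle\pi,\partial\varphi\rangle=\sum_a\gamma_a(\varphi(a)).$$

(ii) Since no exchange arc leaves $S$, the set $V-S$ is tight by (3). Thus $\partial\psi(S)\ge-f(V-S)=x(S)$. Since no residual arc leaves $S$, we also have $\partial\psi(S)\le\partial\varphi(S)+m(\Delta-1)$. Hence the existence of $\psi$ implies $e(S)\le m(\Delta-1)$. ∎

We now come to the sweep. With $b(X)=|X|\cdot|V-X|$, put

$$h(X)=e(X)-2\Delta\, b(X)\qquad(X\subseteq V).$$

A sweep reduces an upper bound on $h$ from $M+\Delta$ to $M$. To save oracle calls, it keeps a list $L$ of pairs that may be exchange arcs. Each pair in $L$ is treated as an arc of length zero, and a push along it does nothing if its exchange capacity is zero.

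```
procedure sweep(M)
begin
    number the vertices so that e(v_1) ≥ e(v_2) ≥ ... ≥ e(v_n);
    L := {(v_i, v_j) | i < j, π(v_i) ≥ π(v_j)};
    for k := 1 to n − 1 do
    begin
        S := {v_1, ..., v_k};
        while h(S) > M do
        begin
            if no residual arc and no pair in L leaves S then report "infeasible" and stop;
            among those leaving S, select (u, v) of least reduced length λ,
                breaking ties in favor of the earliest tail u;
            lower S by λ;
            push along (u, v);
            if (u, v) was taken from L and now κ(u, v) = 0 then delete it from L
        end
    end
end.
```

An iteration of the inner loop needs at most one oracle call, since a push along a pair $(u,v)$ reduces $\kappa(u,v)$ by exactly the amount pushed.

**LEMMA 4.** *Throughout a sweep that starts from a consistent state, the state is consistent and $L$ contains every exchange arc leaving $S$.*

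*Proof.* We argue by induction on the steps. A vertex keeps its potential until it joins $S$. Hence, when $u$ joins $S$, the pairs $(u,v)\in L$ with $v\notin S$ are exactly those with $\pi(u)\ge\pi(v)$. By (b), they include all exchange arcs from $u$ to $V-S$.

The choice of $\lambda$ keeps the reduced lengths of the pairs in $L$ leaving $S$ nonnegative. Thus $\lambda\ge0$, and no arc leaving $S$ has reduced length below $\lambda$. Lowering therefore preserves consistency, as does pushing. A pair is not an exchange arc when it is deleted.

It remains to show that a push along an exchange arc $(u,v)$ cannot make $\kappa(p,q)$ positive for a pair $(p,q)\notin L$ leaving $S$. Suppose it does. As $q\notin S$, the difference $\pi(p)-\pi(q)$ has never increased during the sweep. It was either negative at the start, or zero when $(p,q)$ was deleted. So Lemma 2 applies, and $u,v,p,q$ have the same potential. In particular, $(p,q)$ was deleted earlier.

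Lemma 2 also shows that $(u,q)$ and $(p,v)$ were exchange arcs just before the push. Both leave $S$, so both are in $L$, and hence $u\ne p$.

- If $p$ precedes $u$, the tie-breaking rule prefers $(p,v)$ to $(u,v)$.
- If $u$ precedes $p$, both were in $S$ when $(p,q)$ was selected and deleted. They have been lowered together since, so their potentials were equal then too. At that time the rule preferred $(u,q)$ to $(p,q)$.

Both cases contradict the selection made. ∎

The following lemma is the heart of the proof.

**LEMMA 5.** *Suppose that the state is consistent, $M\ge m\Delta$, and $h(X)\le M+\Delta$ for all $X$. Then* sweep$(M)$ *runs its inner loop at most $n^2$ times, and it either correctly reports infeasibility or ends with $h(X)\le M$ for all $X$.*

*Proof.* Call $X$ *heavy* if $h(X)>M$. Since $b(X)$ counts the edges of the complete graph that cross the cut $X$, we have

$$b(S)+b(X)-b(S\cap X)-b(S\cup X)=2\,|S-X|\cdot|X-S|.$$

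As long as $h\le M+\Delta$ holds everywhere, any two sets $S$ and $X$ that are incomparable under inclusion therefore satisfy

$$h(S)+h(X)\le h(S\cap X)+h(S\cup X)-4\Delta\le 2M-2\Delta.$$

Consequently,

$$h(X)<M-2\Delta\quad\text{whenever }X\text{ is incomparable with a heavy set.}\tag{4}$$

Suppose $X$ is heavy at the start, and let $k=|X|$. Then $\{v_1,\dots,v_k\}$ is heavy as well, since it has the same size and at least as much excess. By (4), the two sets coincide. The sets $\emptyset$ and $V$ are not heavy, since $h$ vanishes on them. Thus every initially heavy set is among those visited by the sweep.

A push from $u\in S$ to $v\notin S$ is made only while $S$ is heavy. It increases $h(X)$ only if $v\in X$ and $u\notin X$, and then by at most $\Delta$. Such an $X$ is incomparable with $S$, so by (4) it is not heavy after the push. Hence the bound $h\le M+\Delta$ persists, and no set ever becomes heavy. When the sweep is completed, no heavy set remains.

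A push of $\Delta$ units ends the inner loop for the current $S$. Every other iteration deletes a pair from $L$. So there are at most $(n-1)+\binom n2\le n^2$ iterations.

Finally, if infeasibility is reported, no arc leaves $S$ by Lemma 4, and $e(S)\ge h(S)>m\Delta$. Lemma 3(ii) justifies the report. ∎

The sweeps will leave a small excess at $\Delta=1$. We remove it by the classical augmenting path step.

**LEMMA 6.** *Given a consistent state with $\Delta=1$ and $e\ne0$, one can detect infeasibility or reduce $\sum_v\max\{e(v),0\}$ by one while keeping consistency. This takes $\mathrm O(n^2)$ oracle calls and one shortest path computation.*

*Proof.* Construct the whole auxiliary network. Let $S$ be the set of vertices reachable by admissible arcs from the vertices of positive excess. If $S$ contains no vertex of negative excess, then $e(S)>0$. In that case either Lemma 3(ii) applies, or we enlarge $S$ by lowering it by the least reduced length of a leaving arc. Repeating this is Dijkstra's algorithm.

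Unless infeasibility is detected, we obtain a path of admissible arcs from a vertex of positive excess to one of negative excess. Take such a path $w_0,w_1,\dots,w_r$ with fewest arcs. It has no *chord*, by which we mean an admissible exchange arc $(w_i,w_j)$ with $j\ge i+2$.

Push along the first arc, which moves exactly one unit. We claim that $w_1,\dots,w_r$ is again a chordless path of admissible arcs. A push along a residual arc changes neither $x$ nor the other arcs of $G$, so the claim is clear in that case. Suppose a push along the exchange arc $(w_0,w_1)$ changed $\kappa(w_i,w_j)$ for some $1\le i<j$ with $\pi(w_i)=\pi(w_j)$. Then $(w_0,w_j)$ would have been a chord by Lemma 2. This proves the claim.

By induction we can push along all the arcs in order, which moves one unit of excess from $w_0$ to $w_r$. ∎

The complete algorithm reads as follows.

```
algorithm scaling by sweeps
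begin
    x := an integral base;  φ := the lower capacities;  π := 0;
    K := the largest of 1, the absolute values of the capacities, and Σ_v max{x(v), 0};
    Δ := the least power of two greater than 2K;
    while Δ > 1 do
    begin {scaling phase}
        Δ := Δ/2;
        for a ∈ A do
            φ(a) := a minimizer of γ_a^π over {φ(a) − Δ, φ(a), φ(a) + Δ} ∩ I_Δ(a);
        for j := 3m + n² − 1 downto m do sweep(jΔ)
    end;
    while e ≠ 0 do apply Lemma 6, and stop if it detects infeasibility;
    return φ
end.
```

We call a sweep or an application of Lemma 6 a *round*.

**THEOREM 7.** *Given an integral base, an oracle for the exchange capacities of $f$, and the ability to evaluate the costs at integers, the algorithm finds an optimal solution of (1), or detects infeasibility, in $\mathrm O((n^2+m)\log U)$ rounds. It spends $\mathrm O(n^2)$ oracle calls, $\mathrm O(n+m)$ cost evaluations, and $\mathrm O((n^2+m)\log(n+m))$ arithmetic operations and comparisons per round.*

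*Proof.* We show that, initially and after each phase, the state is consistent and

$$e(X)\le(m+2b(X))\,\Delta\qquad(X\subseteq V).\tag{5}$$

Initially each grid is a single point and $\pi=0$, so the state is consistent. For $X\ne\emptyset,V$ we have $b(X)\ge1$ and $e(X)\le(m+1)K\le(m+1)\Delta/2$. Since $e(\emptyset)=e(V)=0$, (5) holds.

Consider a phase, and let $\Delta$ be the halved step size. The old value $t=\varphi(a)$ minimizes the convex function $\gamma_a^\pi$ over $I_{2\Delta}(a)$. Hence no point of $I_\Delta(a)$ at distance $2\Delta$ or more from $t$ is better than $t$, and the adjustment of $\varphi(a)$ restores (a). Condition (b) is unaffected.

The adjustments change $e(X)$ by at most $m\Delta$ in total. By (5) for the step size $2\Delta$, we then have $e(X)\le(3m+4b(X))\Delta$, so that

$$h(X)\le(3m+2b(X))\,\Delta\le(3m+n^2)\,\Delta.$$

By Lemmas 4 and 5, the $2m+n^2$ sweeps preserve consistency and bring this bound down to $m\Delta$, unless they correctly report infeasibility. The bound $h\le m\Delta$ is exactly (5).

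We have $K\le U$, because the positive components of $x$ sum to at most a value of $f$. There are thus at most $\log_2U+2$ phases. After the last one, (5) applied to $X=\{v\mid e(v)>0\}$ bounds the total positive excess by $m+n^2/2$. So Lemma 6 is applied at most that many times, and the returned flow is optimal by Lemma 3(i).

The numbers of oracle calls follow from Lemmas 5 and 6. To implement a sweep, record only the total amount $\Lambda$ of lowering and the value of $\Lambda$ at which each vertex joins $S$. For an arc or pair leaving $S$, the reduced length plus $\Lambda$ stays constant until it is pushed. Keep these in a heap, ordered by this key and then by tail. Insert each when its tail joins $S$, and discard it on extraction if its head has joined $S$. Residual arcs are pushed fewer than $n$ times in a sweep, so there are $\mathrm O(n+m)$ cost evaluations and $\mathrm O(n^2+m)$ heap operations. The initialization, the adjustments and the shortest path computations fit within the same bounds. ∎

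## 4 Conclusion

Given an integral base and an exchange capacity oracle, the convex cost integral submodular flow problem is solved with $\mathrm O(n^2(n^2+m)\log U)$ oracle calls, independently of the cost values. The number of rounds has the same order as the number of shortest path computations in [8], and the analysis covers all the work of finding exchange arcs. For $m=\mathrm O(n^2)$ the number of calls is $\mathrm O(n^4\log U)$, which matches the weakly polynomial bound of [6] for linear costs.

The submodularity of $f$ enters the analysis only through (2), and the progress of a scaling phase rests on (4) alone. No feasibility algorithm, duality theorem or integrality theorem is invoked.
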